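# Optimal Communication for Submodular Maximization with Distributed Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ networked agents that each choose one of at most $m$ private actions to maximize a monotone submodular function. Robey et al. (2021) reach the ratio $1-1/e$ after $T$ rounds, up to an error of order $n^{5/2}/T$ times smoothness and mixing constants, by exchanging full decision vectors. We develop Constraint-Distributed Accelerated Swaps (`CDAS`). On a graph of diameter $\Delta$ whose links carry $B$ actions per round, its relative error is $\tilde O(\Delta^2/T^2)+e^{-\Omega(BT/n)}$. No smoothness constant appears, and the accelerated rate requires only $O(\log(1/\epsilon))$ transmitted actions per agent on average for accuracy $\epsilon$. We also prove that both terms are necessary, the first up to logarithmic factors and the second up to the constant in the exponent.

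## 1 Introduction

Many teams must reach a joint decision although no member knows the options of the others. Typical questions are:

- *(Coverage)* Where should each robot move so that the team observes the largest area?
- *(Sensing)* Which measurement should each sensor take to best reduce uncertainty?
- *(Summarization)* Which record should each site contribute to a common summary?

Each has the form
$$\text{maximize } f(\mathcal S)\quad\text{subject to } |\mathcal S\cap\mathcal Y_i|\le 1,\quad i=1,\dots,n,\tag{1}$$
where $f$ is monotone and submodular and $\mathcal Y_i$ is the action set of agent $i$. Write $\mathrm{OPT}$ for the optimal value. Robey et al. (2021) proved that $T$ rounds of their Constraint-Distributed Continuous Greedy algorithm (`CDCG`) give fractional solutions of value at least
$$\Big(1-\frac1e\Big)\mathrm{OPT}-\frac{LD^2}{2T}-\frac{LD^2(n^2+n^{5/2})+n^{5/2}DG}{T(1-\beta)}.\tag{2}$$
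Here $L$ and $G$ are the smoothness and Lipschitz constants of the multilinear extension, $D$ is the diameter of the matroid polytope, and $1-\beta$ is the spectral gap of the mixing matrix.

Communication has two costs. The agents wait for information to cross the network, and they must transmit their actions. Parallel methods reduce the first cost by considering many actions at once. Sequential methods reduce the second by revealing one action at a time. We show that both costs can be nearly minimized together.

**Contributions.** `CDAS` attains the ratio $1-1/e-\epsilon$ in expectation within
$$\tilde O\Big(\frac{\Delta}{\sqrt\epsilon}\Big)+O\Big(\frac nB\log\frac1\epsilon\Big)$$
rounds (Theorem 1). Compared with (2), the rate improves from $1/T$ to $1/T^2$, the constants $L,D,G$ disappear, and messages may be as short as one action. Theorem 2 gives a lower bound for each term.

## 2 Related work

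Continuous greedy achieves $1-1/e$ in the centralized setting (Calinescu et al., 2011), which is optimal with polynomially many queries (Nemhauser and Wolsey, 1978). On networks, Rezazadeh and Kia (2023) replace averaging by maximum consensus and obtain relative error $O(n^2\Delta/T)$.

The closest work on limiting the number of revealed actions is the Poisson process of Ganz Rozenman et al. (2026), which makes $n\ln(1/\epsilon)$ swaps in expectation. Each swap depends on the previous one, so a direct network implementation takes $O(n\Delta\log(1/\epsilon))$ rounds. Buchbinder et al. (2025) give a protocol for partition constraints with $n\,\mathrm{poly}(\log(nm),1/\epsilon)$ bits. Hajiaghayi et al. (2026) show that $\Theta(1/\epsilon)$ streaming passes are necessary and sufficient. Their hard instances have size exponential in $1/\epsilon$, so they do not conflict with our bound.

Parallel algorithms use $\tilde O(\epsilon^{-3})$ rounds of queries for matroids (Balkanski et al., 2019; Chekuri and Quanrud, 2019) and $\tilde O(\epsilon^{-2})$ for packing constraints (Ene et al., 2019). Li et al. (2020) prove a lower bound of order $\epsilon^{-1/3}$ in that model, which does not charge for transmitting actions.

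Our algorithm borrows several ideas. The swap schedule is from Ganz Rozenman et al. (2026). The surrogate is, up to scaling, the bounded-height potential of Hajiaghayi et al. (2026), which descends from Filmus and Ward (2014). Bhaskara et al. (2023) discovered that taking the better of two sampled experts gives regret independent of the horizon. Paying for regret with the progress of a second step is linear coupling (Allen-Zhu and Orecchia, 2017), and exponential step lengths come from continuized acceleration (Even et al., 2021). The new ingredients are a learner for unbounded rewards of unknown scale (Lemma 1) and a progress guarantee that needs no smoothness constant (Lemmas 3 and 5).

Our lower bounds perturb a hard instance for $1-1/e$ by a layered penalty, as Li et al. (2020) do. The first splits Nesterov's chain quadratic between distant agents, following Arjevani and Shamir (2015) and Scaman et al. (2017).

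## 3 Preliminaries

**Notation.** We write $x_+=\max(x,0)$, and $\mathcal A+a$ and $\mathcal A-a$ for adding and removing an element. Marginal values are $f(a|\mathcal A)=f(\mathcal A+a)-f(\mathcal A)$, and similarly for sets. A *transversal* $\mathcal S=\{s_1,\dots,s_n\}$ contains one action $s_i$ of each agent. The symbol $\tilde O$ hides polylogarithmic factors.

**Background and relevant definitions.** A set function is *monotone* if its marginal values are nonnegative, *submodular* if they do not increase as $\mathcal A$ grows, and *normalized* if $f(\varnothing)=0$. Let $\mathcal A_u$ keep each element of $\mathcal A$ independently with probability $u$. The multilinear extension $F$ satisfies $F(u\mathbf 1_{\mathcal A})=\mathbb E f(\mathcal A_u)$. For every set function $\varphi$, multilinearity gives
$$u\frac{d}{du}\mathbb E\varphi(\mathcal A_u)=\sum_{a\in\mathcal A}\big[\mathbb E\varphi(\mathcal A_u)-\mathbb E\varphi((\mathcal A-a)_u)\big].\tag{3}$$

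## 4 Problem Statement

**Problem 1 (Distributed constraints with limited bandwidth).** The agents are the nodes of a connected graph $\mathcal G$ of diameter $\Delta$. Their action sets are disjoint, nonempty and of size at most $m$. The function $f$ is normalized, monotone and submodular. In each round, a link carries in each direction at most $B\ge1$ actions and $O(B)$ numbers. An agent may evaluate $F$ at points supported on actions that it owns or has received. The goal is to solve (1) approximately in few rounds.

This oracle is weaker than that of Robey et al. (2021), whose agents may evaluate $F$ anywhere. Without a bandwidth limit, all action sets could be flooded in $\Delta$ rounds.

### 4.1 A surrogate for Problem 1

For a *clock* value $t>0$, put $U=\min(t,1)$ and
$$\Phi_t(\mathcal A)=\frac1t\int_0^U e^u\,\mathbb E f(\mathcal A_u)\,du .$$
For $a\notin\mathcal A$,
$$\Phi_t(a|\mathcal A)=\frac1t\int_0^U ue^u\,\mathbb E f(a|\mathcal A_u)\,du,\tag{4}$$
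so $\Phi_t$ is monotone and submodular. Given $t$ and a transversal $\mathcal S$, define
$$g_i(a)=\Phi_t(a|\mathcal S-s_i)\quad(a\in\mathcal Y_i),\qquad \pi_i=g_i(s_i).$$
Replacing $s_i$ by $a$ changes $\Phi_t$ by $g_i(a)-\pi_i$.

## 5 Constraint-Distributed Accelerated Swaps

### 5.1 Intuition for the `CDAS` algorithm

The agents share a transversal and improve it by swaps while $\ln t$ grows in steps of mean $h$. All proposals for a step are broadcast together, so they may be stale when used. Each agent draws its proposals from an online learner.

The learner's total regret is proportional to the largest gain it must compete with. If relative gains are at most $\theta=O(h)$, the resulting error is $\tilde O(h^2)$. Larger gains are treated separately. After each step we freeze the clock and accept only swaps with relative gain above $\theta$. Such a swap can destroy other agents' gains only in proportion to its own, so the frozen phase makes enough progress to pay for the large gains that were missed.

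### 5.2 Description of the steps for `CDAS`

Given $0<\epsilon\le1/2$, set $\alpha=\epsilon/4$ and
$$R=\lceil8\ln m\rceil\Big\lceil\log_2\frac{nm}{\alpha^2}\Big\rceil,\quad h=\sqrt{\frac{\alpha}{40R}},\quad\theta=40h,\quad K=\Big\lceil\frac{3\ln(1/\alpha)}{h}\Big\rceil .$$
Then $\theta\le1$ and $(K+1)h\le4\ln(1/\alpha)$.

**Learners.** Let $\nu_i=\max_{a\in\mathcal Y_i}f(\{a\})$. A learner of agent $i$ starts with uniform distributions $p,q$ on $\mathcal Y_i$, a counter $Z=0$, and a scale $\Lambda=\alpha^2\nu_i/(nm)$, or $\Lambda=1$ if $\nu_i=0$. A *proposal* consists of three independent actions, two from $p$ and one from $q$. Given rewards $r:\mathcal Y_i\to\mathbb R_+$, the learner computes
$$x=\min(r/\Lambda,1),\qquad y=\min((r/\Lambda-1)_+,1).$$
It adds $\mathbb E_q y$ to $Z$, multiplies $p$ by $e^{x}$ and $q$ by $e^{y}$, and renormalizes. If now $Z\ge2\ln m$, it doubles $\Lambda$ and resets $p,q,Z$.

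**Sweeps.** A sweep with mean $\mu$ and threshold $\kappa$ is either *moving* or *frozen*. It has four steps.

1. Agent 1 broadcasts an exponential random duration $\sigma$ of mean $\mu$.
2. Each agent samples a rate-one Poisson process on $[0,\sigma]$. For each event it broadcasts the event time and a fresh proposal.
3. Every agent replays all events in order. At time $s$ the clock is $te^s$ in a moving sweep and $t$ in a frozen one, where $t$ is its initial value. At an event of agent $i$, the proposed action $a$ with the largest $g_i(a)$ replaces $s_i$ if $g_i(a)>(1+\kappa)\pi_i$.
4. Agent $i$ gives its learner the rewards $r_i(a)=(g_i(a)-(1+\kappa)\pi_i)_+$, evaluated at time $\sigma$.

> **Algorithm 1: `CDAS` at node $i$**
>
> 1. Broadcast an arbitrary $s_i\in\mathcal Y_i$. Set $t=\alpha$ and create a *main* learner.
> 2. Repeat $K$ times:
>    - Run one moving sweep with mean $h$ and threshold $0$, using the main learner.
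>    - Create a new learner. Use it for $2R$ frozen sweeps with mean $2h/R$ and threshold $\theta$.
> 3. Return the transversal $\hat{\mathcal S}$ with the largest value of $f$ seen at any time.

As a safeguard, the agents count each sweep's events before sending proposals. They go to step 3 of Algorithm 1 if the running total exceeds $82n\ln(1/\alpha)$.

## 6 Convergence Analysis

**Theorem 1.** *Let $0<\epsilon\le1/2$. Under the assumptions in Appendix A, `CDAS` always stops within*
$$O\Big(\frac{\Delta}{\sqrt\epsilon}\log^4\frac{nm}{\epsilon}+\frac nB\log\frac1\epsilon\Big)$$
*rounds and sends $O(n\log(1/\epsilon))$ actions over each link. All agents return the same feasible set, and*
$$\mathbb E f(\hat{\mathcal S})\ge(1-1/e-\epsilon)\,\mathrm{OPT}.$$

Choosing $\epsilon$ to fit a budget of $T$ rounds gives, for an absolute constant $c>0$,
$$\mathbb E f(\hat{\mathcal S})\ge\Big[1-\frac1e-O\Big(\frac{\Delta^2\log^8(nmT)}{T^2}+e^{-cBT/n}\Big)\Big]\mathrm{OPT}.$$
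For comparison with (2), note that $\mathrm{OPT}\le DG$ and $\Delta\le1+\ln n/(1-\beta)$. The latter holds because every entry of the $k$th power of the mixing matrix is at least $1/n-\beta^k$.

**Theorem 2.** *There are constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$. Suppose a randomized $T$-round protocol for Problem 1 on $\mathcal G$ has expected ratio at least $1-1/e-\epsilon$ on every instance. It may use unlimited computation and queries and send arbitrarily many numbers.*

*(i) If $\mathcal G$ has two sets of at least $\epsilon^{-3/2}$ agents at distance $d\ge1$ from each other, then*
$$T\ge \frac{c\,d}{\sqrt\epsilon\log(1/\epsilon)}.$$
*Instances with $m=(nB)^{O(1)}$ suffice.*

*(ii) If $n\ge2/\epsilon$ and $\chi$ edges separate $\lfloor n/2\rfloor$ agents from the rest, then*
$$T\ge \frac{c\,n\log(1/\epsilon)}{\chi B}.$$
*Instances with $m=(2^{1/\epsilon}n)^{O(\log(1/\epsilon))}$ suffice.*

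If $n\ge8\epsilon^{-3/2}$ and $3\le\Delta\le n/2$, two stars joined by a path satisfy both hypotheses with $d=\Delta$ and $\chi=1$. On this graph the first term of Theorem 1 is necessary up to logarithms, and the second up to a constant. The proofs are in Appendices B–D.

## 7 Conclusion

A $1/T^2$ rate is compatible with transmitting only logarithmically many actions per agent. Unlike (2), our guarantee holds in expectation, depends on $\log m$, and uses a spanning tree. The lower bounds rely on the oracle restriction in Problem 1. They also leave very small $\epsilon$ open: below about $n^{-2}$, the sequential Poisson process needs fewer rounds than our bound.

## Appendix A: Assumptions for Theorem 1

Rounds are synchronous. The agents know $\epsilon$, $n\ge2$, $m\ge2$ and their own indices, and they break ties by a common rule. As in Robey et al. (2021), evaluations of $F$ and real arithmetic are exact. For $|\mathcal A|\le n$, the function $\mathbb Ef(\mathcal A_u)$ is a polynomial in $u$ of degree at most $n$. Hence $n+1$ evaluations of $F$ determine $\Phi_t(\mathcal A)$.

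We use two standard facts (Peleg, 2000). A breadth-first tree can be built, and a sum computed on it, in $O(\Delta)$ rounds. By pipelining, any $N$ items can be delivered to all nodes in $O(\Delta+N/B)$ rounds, with each item crossing each link at most twice.

## Appendix B: Preliminary Lemmas

For a learner and rewards $r$, let $M$ denote the expected largest reward in a fresh proposal, with $r$ held fixed.

**Lemma 1 (Regret).** *Give a learner of agent $i$ any finite sequence of rewards $r_k\ge0$, and compute $M_k$ just before update $k$. For every $o\in\mathcal Y_i$ and $0\le\Gamma\le\nu_i$,*
$$\sum_k\min(r_k(o),\Gamma)\le\sum_kM_k+R\,\Gamma+\alpha^2\mathrm{OPT}/n .$$

*Proof.* The case $\nu_i=0$ is trivial. Call the period between resets an epoch, and fix an epoch with scale $\Lambda$.

Let $X,X'\in[0,1]$ be independent and identically distributed. Since $e^z\le1+z+z^2$ for $z\le1$,
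$$\ln\mathbb Ee^X\le\mathbb EX+\operatorname{Var}X\le\mathbb EX+\tfrac12\mathbb E|X-X'|=\mathbb E\max(X,X').$$
Also $\ln\mathbb Ee^X\le2\,\mathbb EX$. The probabilities $p(o),q(o)$ start at $1/m$ or more and never exceed $1$. The final counter satisfies $Z\le2\ln m+1$. Therefore, summing over the epoch,
$$\sum_kx_k(o)\le\ln m+\sum_k\mathbb E_{a,a'\sim p_k}\max(x_k(a),x_k(a')),\qquad\sum_ky_k(o)\le\ln m+2Z\le8\ln m.\tag{5}$$

For any three actions,
$$\max(r(a),r(a'),r(a''))\ge\Lambda\big[\max(x(a),x(a'))+y(a'')\big].$$
This is clear if $y(a'')=0$, and otherwise $r(a'')\ge\Lambda(1+y(a''))$. Taking expectations and using (5),
$$\sum_k(\Lambda x_k(o)-M_k)\le\Lambda(\ln m-Z).$$
The right side is at most $-\Lambda\ln m$ in a completed epoch and at most $\Lambda\ln m$ in the last one. The scales double, so the sum over all epochs is at most $\ln m$ times the initial scale. That is at most $\alpha^2\mathrm{OPT}/n$, because $\nu_i\le\mathrm{OPT}$.

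Finally, $\min(r,\Gamma)\le\Lambda x$ if $\Lambda\ge\Gamma$, and $\min(r,\Gamma)\le\Lambda x+\Gamma y$ otherwise. At most $\lceil\log_2(nm/\alpha^2)\rceil$ epochs have $\Lambda<\Gamma$. By (5), their terms $\Gamma y_k(o)$ total at most $R\Gamma$. ∎

Fix an optimal transversal $\mathcal O=\{o_1,\dots,o_n\}$ and let $\mathcal O_{<i}=\{o_1,\dots,o_{i-1}\}$. For the analysis only, define
$$\Gamma_i=f(o_i|\mathcal O_{<i}),\qquad\phi_i(\mathcal A)=\frac1t\int_0^Uue^u\,\mathbb Ef(o_i|\mathcal O_{<i}\cup\mathcal A_u)\,du .$$
Then $\sum_i\Gamma_i=\mathrm{OPT}$, and $\phi_i$ is nonincreasing in $\mathcal A$. Write $\phi_i=\phi_i(\mathcal S)$. By (4) and $\int_0^Uue^u\,du\le t$,
$$\phi_i\le g_i(o_i),\qquad\phi_i\le\Gamma_i\le\nu_i.\tag{6}$$

Let $V$ be the largest value of $f$ seen so far, and let $\rho(u)=e^u(\mathrm{OPT}-\mathbb Ef(\mathcal S_u))\ge0$. Our potential is
$$\Psi=\frac1t\int_0^U\rho(u)\,du+e\Big(1-\frac1t\Big)_+(\mathrm{OPT}-V).$$
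A swap lowers $\Psi$ by at least the amount by which it raises $\Phi_t$.

**Lemma 2 (Drift).** *For $t\ne1$, $\;t\,\partial_t\Psi\le\sum_i(\phi_i-\pi_i)$.*

*Proof.* The marginal values in $\sum_i\phi_i$ telescope to $f(\mathcal O|\mathcal S_u)\ge\mathrm{OPT}-f(\mathcal S_u)$. By (3), $\sum_i\pi_i=\frac1t\int_0^Uue^u\frac d{du}\mathbb Ef(\mathcal S_u)\,du$. Hence
$$\sum_i(\phi_i-\pi_i)\ge\frac1t\int_0^Uu\rho'(u)\,du=\frac1t\Big[U\rho(U)-\int_0^U\rho\Big].$$
For $t<1$ the right side equals $t\,\partial_t\Psi$. For $t>1$ we have $t\,\partial_t\Psi=\frac1t[e(\mathrm{OPT}-V)-\int_0^1\rho]$, and $e(\mathrm{OPT}-V)\le\rho(1)$ because $V\ge f(\mathcal S)$. ∎

Define the *excess* of agent $i$ by $\xi_i=(\phi_i-(1+\theta)\pi_i)_+$.

**Lemma 3 (Stability).** *Fix $t$. Let $\mathcal S'=\mathcal S-s_j+a$, where $g_j(a)>(1+\theta)\pi_j$, and let $\delta=g_j(a)-\pi_j$. Then*
$$\sum_i\big(\xi_i(\mathcal S)-\xi_i(\mathcal S')\big)_+\le10\,\delta/\theta .$$

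*Proof.* Put $\mathcal A=\mathcal S-s_j$. Both $\phi_i(\mathcal S)$ and $\phi_i(\mathcal S')$ are at most $\phi_i(\mathcal A)$. Thus
$$\sum_i(\phi_i(\mathcal S)-\phi_i(\mathcal S'))_+\le\sum_i(\phi_i(\mathcal A)-\phi_i(\mathcal A+a))=\frac1t\int_0^Uu^2e^u\,\mathbb E\big[f(\mathcal O|\mathcal A_u)-f(\mathcal O|\mathcal A_u+a)\big]du .$$
The bracket equals $f(a|\mathcal A_u)-f(a|\mathcal A_u\cup\mathcal O)$. By (4), the sum is at most $g_j(a)=\pi_j+\delta$.

For $i\ne j$, both $\pi_i(\mathcal S)$ and $\pi_i(\mathcal S')$ are at most $\Phi_t(s_i|\mathcal A-s_i)$. Moreover,
$$\Phi_t(s_i|\mathcal A-s_i)-\pi_i(\mathcal S)=\Phi_t(s_j|\mathcal A-s_i)-\Phi_t(s_j|\mathcal A).$$
Let $v(u)=\mathbb Ef(s_j|\mathcal A_u)\ge0$. By (3), (4) and integration by parts,
$$\sum_{i\ne j}(\pi_i(\mathcal S')-\pi_i(\mathcal S))_+\le-\frac1t\int_0^Uu^2e^uv'(u)\,du\le\frac1t\int_0^U(2u+u^2)e^uv(u)\,du\le3\pi_j .$$
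The remaining value $\pi_j$ rises by $\delta$. Since $\theta\le1$ and $\pi_j\le\delta/\theta$, the sum in the lemma is at most
$$\pi_j+\delta+2(3\pi_j+\delta)=7\pi_j+3\delta\le10\,\delta/\theta.\qquad∎$$

**Lemma 4 (One sweep).** *Condition on the past. Evaluate $\phi_i,\pi_i,M_i$ at the end of a sweep with mean $\mu$, before the learners update. A moving sweep changes $\Psi$ in expectation by at most $\mu\,\mathbb E\sum_i(\phi_i-\pi_i-M_i)$. A frozen sweep raises $\Phi_t$ in expectation by at least $\mu\,\mathbb E\sum_iM_i$.*

*Proof.* Extend the replay to all times $s\ge0$, independently of $\sigma$. Define $r_i$ and $M_i$ at each time from the current state and the sweep's fixed distributions. An event of agent $i$ raises $\Phi_t$ by at least the largest reward in its proposal. These events have rate one, and their proposals are fresh. So swaps raise $\Phi_t$, and lower $\Psi$, at expected rate at least $\sum_iM_i$.

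In a moving sweep $dt/ds=t$. By Lemma 2, the expected change of $\Psi$ up to time $s$ is at most $\int_0^s\mathbb EA_z\,dz$, where $A=\sum_i(\phi_i-\pi_i-M_i)$ is bounded. Averaging over $\sigma$ gives
$$\int_0^\infty e^{-z/\mu}\,\mathbb EA_z\,dz=\mu\,\mathbb EA_\sigma .$$
The frozen case follows from the same identity with $A=\sum_iM_i$. ∎

**Lemma 5 (Progress).** *Condition on the start of a group of $2R$ frozen sweeps. Let $X=\sum_i\xi_i$ at that moment, and let $J$ be the total increase of $\Phi_t$ in the group. Then $\mathbb EJ\ge hX-h\alpha^2\mathrm{OPT}$.*

*Proof.* Let $\xi_i^l$ be the excess after sweep $l$, with $\xi_i^0$ its initial value. Applying Lemma 3 to each swap gives
$$\sum_i\min(\xi_i^l,\xi_i^0)=X-\sum_i(\xi_i^0-\xi_i^l)_+\ge X-10J/\theta .$$
By (6), the reward of $o_i$ after sweep $l$ is at least $\xi_i^l$, and $\xi_i^0\le\nu_i$. Lemma 1 with $\Gamma=\xi_i^0$ therefore gives, on every sample path,
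$$\sum_{l,i}M_{l,i}\ge2R\,(X-10J/\theta)-RX-\alpha^2\mathrm{OPT}.$$
Multiply by $\mu=2h/R$ and use Lemma 4 and $\theta=40h$. We obtain
$$\mathbb EJ\ge2hX-\mathbb EJ-2h\alpha^2\mathrm{OPT}/R,$$
which implies the claim. ∎

## Appendix C: Proof of Theorem 1

**Value.** First ignore the safeguard. At the end of a moving sweep,
$$\phi_i-\pi_i\le\min(r_i(o_i),\theta\Gamma_i)+\xi_i.\tag{7}$$
This is trivial if $\phi_i\le\pi_i$. Otherwise (6) gives $\pi_i\le\Gamma_i$, so $\xi_i\ge(\phi_i-\pi_i-\theta\Gamma_i)_+$. It also gives $r_i(o_i)\ge\phi_i-\pi_i$, and (7) follows.

Let $X_k$ be the total excess after moving sweep $k$. Sum (7) over agents and moving sweeps, and apply Lemma 1 to the main learners with $\Gamma=\theta\Gamma_i$. On every sample path,
$$\sum_{k,i}(\phi_{k,i}-\pi_{k,i}-M_{k,i})\le\sum_kX_k+(R\theta+\alpha^2)\mathrm{OPT}.$$
By Lemma 4, the moving sweeps raise $\mathbb E\Psi$ by at most $h$ times the expectation of the right side. By Lemma 5, the frozen sweeps lower it by at least $h\sum_k\mathbb EX_k-Kh\alpha^2\mathrm{OPT}$. The excess terms cancel. Since $hR\theta=\alpha$ and $(K+1)h\alpha^2\le4\alpha^2\ln(1/\alpha)\le2\alpha$,
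$$\mathbb E\Psi_{\rm end}\le\Psi_{\rm start}+3\alpha\,\mathrm{OPT}\le\Big(\frac{e^\alpha-1}\alpha+3\alpha\Big)\mathrm{OPT}\le(1+4\alpha)\mathrm{OPT}.$$

On the other hand, $\Psi_{\rm end}\ge e(\mathrm{OPT}-V)-e\,\mathrm{OPT}/t_{\rm end}$. The durations are independent and $\ln(1+h)\ge2h/3$, so
$$\mathbb E[1/t_{\rm end}]=\alpha^{-1}(1+h)^{-K}\le\alpha .$$
Hence $\mathbb EV\ge(1-1/e-3\alpha)\mathrm{OPT}$.

**The safeguard.** Let $\Sigma$ be the total duration of all sweeps. Their means $\mu$ are at most $1/2$ and sum to $5hK\le20\ln(1/\alpha)$. Given $\Sigma$, the number $N$ of events is Poisson with mean $n\Sigma$. Thus
$$\mathbb Ee^{N/(2n)}\le\mathbb Ee^{\Sigma}=\prod(1-\mu)^{-1}\le\alpha^{-40}.$$
By Markov's inequality, $N>82n\ln(1/\alpha)$ with probability at most $\alpha$. The safeguard costs at most $\alpha\,\mathrm{OPT}$, so the total error is at most $4\alpha\,\mathrm{OPT}=\epsilon\,\mathrm{OPT}$.

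**Communication.** The number of sweeps is
$$K(2R+1)=O\big(R^{3/2}\epsilon^{-1/2}\log(1/\epsilon)\big)=O\big(\epsilon^{-1/2}\log^4(nm/\epsilon)\big).$$
A sweep with $N'$ events takes $O(\Delta+N'/B)$ rounds. Including the initial transversal, $O(n\log(1/\epsilon))$ actions are broadcast. Summing proves the theorem. ∎

## Appendix D: Proof of Theorem 2

Put $b=4\lceil1/(4\epsilon)\rceil$, $\eta=(2\ln b+2)^{-2}$, $\vartheta=1-1/b$ and $\varrho=1-1/(2b)$.

### D.1 A building block

A *block* has $b$ agents. Agent $j$ has one *planted* action $o_j$, and its other actions are *decoys*. Give pairs of actions symmetric weights $w\in[-1,1]$. We require $w=0$ for two actions of one agent and for two planted actions. We also require $\sum_jw(a,o_j)=0$ for every decoy $a$. Let
$$\psi(\mathcal S)=b^{-2}\sum_{\{a,a'\}\subseteq\mathcal S}w(a,a').$$

**Lemma 6.** *There is a normalized monotone submodular $f$ with $f(\{o_1,\dots,o_b\})\ge1$ such that, whenever $\mathcal S$ has at most one planted action,*
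$$f(\mathcal S)=1-\vartheta^{|\mathcal S|}(1+\eta\psi(\mathcal S))+\tfrac8b(1-\varrho^{|\mathcal S|}).\tag{8}$$
*If $\mathcal S$ is a transversal of decoys and $\psi(\mathcal S)\ge\zeta-1/(2b)$ with $\zeta\ge0$, then*
$$f(\mathcal S)\le1-1/e+5/b-\eta\zeta/4.\tag{9}$$

*Proof.* Let $\mathcal A$ be the set of decoys in $\mathcal S$. Define
$$v_j(\mathcal A)=1+\eta\psi(\mathcal A)-\eta\frac{b-1}{b^2}\sum_{a\in\mathcal A}w(a,o_j),\qquad u_j(\mathcal A)=\vartheta^{|\mathcal A|}v_j(\mathcal A),$$
$$f(\mathcal S)=1-\frac1b\sum_{j:\,o_j\notin\mathcal S}u_j(\mathcal A)+\frac8b(1-\varrho^{|\mathcal S|}).$$
The average of the $v_j$ is $1+\eta\psi(\mathcal A)$. Substitution gives (8), normalization, and the value of the planted set. Inequality (9) follows from $\vartheta^b\ge\max(1/4,(1-1/b)/e)$ and $\varrho^b\ge1/2$.

It remains to check monotonicity and submodularity. Let $\partial_a$ be the difference on adding $a$, and put $z=|\mathcal A|/b$. For distinct decoys $a,a'\notin\mathcal A$,
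$$|v_j-1|\le\eta(z^2/2+z),\qquad|\partial_av_j|\le\eta(z+1)/b,\qquad|\partial_a\partial_{a'}v_j|\le\eta/b^2 .$$
Also,
$$-b\,\partial_au_j=\vartheta^{|\mathcal A|}[v_j-b\vartheta\,\partial_av_j],$$
$$b^2\partial_a\partial_{a'}u_j=\vartheta^{|\mathcal A|}[v_j-b\vartheta(\partial_av_j+\partial_{a'}v_j)+b^2\vartheta^2\partial_a\partial_{a'}v_j].$$
These two quantities and $u_j$ are therefore at least $-\omega$, where $\omega=\vartheta^{|\mathcal A|}(\eta(z+2)^2-1)_+$.

So without its last term, $f$ has all first differences at least $-\omega/b$ and all second differences at most $\omega/b^2$, including those in planted actions. The last term contributes $4\varrho^{|\mathcal S|}/b^2$ and $-2\varrho^{|\mathcal S|}/b^3$, respectively. It thus suffices to show $\omega\le2\varrho^{|\mathcal S|}/b$.

We have $2\varrho^{|\mathcal S|}\ge\varrho^{|\mathcal A|}\ge\vartheta^{|\mathcal A|/2}$. If $z\le2\ln b$, then $\omega=0$. Otherwise
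$$\omega\,\vartheta^{-|\mathcal A|/2}\le\eta(z+2)^2e^{-z/2}\le1/b,$$
because $(z+2)^2e^{-z/2}$ decreases for $z\ge2$. ∎

### D.2 Hiding rare actions

Our instances are sums of block functions. Agents in no block have one worthless action. Each action in a block has a *type*, which determines its weights, and each type has a *level*. The planted action alone has the highest level. Every other type has $Q(1+bH)$ copies, where $H$ is the number of the owner's actions of higher level. Each agent's types are assigned to its actions by an independent uniform permutation.

An action is *disclosed* when its owner first sends or outputs it. Within a round, queries precede transmissions, and we order the transmissions arbitrarily. By monotonicity, we may assume every agent outputs one action, in round $T+1$.

At each moment we will assign every agent a *current level* and a set of *concealed* types. Both depend only on the round, the transmissions so far, and the types of disclosed actions. The concealed set only shrinks. It contains every type above the current level and at least one type at that level. A *violation* is the disclosure of an action above its owner's current level.

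**Lemma 7.** *Suppose there are at most $Q$ disclosures. Suppose also that, before the first violation, permuting the types of an agent's undisclosed actions of concealed type does not change the answer to any query it can make. Then a violation has probability at most $1/b$.*

*Proof.* Fix the protocol's coins. Tell an observer the types of all disclosed actions and of all actions whose type is not concealed. By induction, until a violation the observer can reproduce the execution, and the remaining types are uniformly permuted given its knowledge.

Consider an agent's next disclosure. It has $H$ actions above its current level, and at least $QbH$ undisclosed copies of a concealed type at that level. So the disclosure is a violation with probability at most $1/(Qb)$. A union bound finishes the proof. ∎

Before a violation, a query contains at most one planted action, the querying agent's own. Thus (8) applies in every block. To use Lemma 7, we only need to check that all concealed types of an agent have the same weight with each action it has received from others.

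### D.3 Part (i)

Let $k=\lfloor\sqrt{\eta/\epsilon}/16\rfloor$ and suppose $T<kd$. Form groups $0,\dots,k$ of $b/2$ agents each. Place the even groups in one of the two distant sets and the odd groups in the other. They fit when $\epsilon$ is small. For $1\le\ell\le k$, block $\ell$ consists of groups $\ell-1$ and $\ell$. Then $\mathrm{OPT}\ge k$.

The types are *common*, *rare* and planted, with levels $1,2,3$. Group $0$ has no common actions. Consider two actions of different agents in a block. Their weight is $0$ if neither is common. Otherwise it is $-1$ within a group and $1-2/b$ across groups. These weights meet the requirements of D.1. There are at most $n^2BT+n\le Q:=2n^4B$ disclosures, and $m=(nB)^{O(1)}$.

Group $\ell$ has current level $1$ through round $\ell d$ and level $2$ afterwards. All types at or above the current level are concealed. Before a violation, a rare action of group $\ell-1$ is first sent in round $(\ell-1)d+1$ or later. So group $\ell$ cannot query it before round $\ell d+1$. Until then, every action that group $\ell$ has received from its own blocks is common, and all three types have the same weight with it. Afterwards, rare and planted actions still have identical weights. Lemma 7 applies.

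Suppose there is no violation. Let $\tau_\ell$ be the fraction of group $\ell$ that outputs a rare action. Then $\tau_0=1$ and $\tau_k=0$. In a block, a transversal of common actions has total weight zero. With $x$ and $x'$ rare actions in the two groups, it follows that
$$b^2\psi=\binom x2+\binom{x'}2-\Big(1-\frac2b\Big)xx'\ge\frac{(x-x')^2}2-\frac b2 .$$
So (9) holds in block $\ell$ with $\zeta=(\tau_\ell-\tau_{\ell-1})^2/8$. By Cauchy–Schwarz, $\sum_\ell(\tau_\ell-\tau_{\ell-1})^2\ge1/k$. Allowing for violations, the expected ratio is at most
$$1-\frac1e+\frac6b-\frac\eta{32k^2}\le1-\frac1e-2\epsilon .$$
This contradiction proves $T\ge kd$.

### D.4 Part (ii)

Let $k=\lfloor(\ln b)/12\rfloor$ and $\lambda=1/169$, and suppose $T\le kn/(32\chi B)$. Form $\lfloor n/b\rfloor$ disjoint blocks, each with $b/2$ agents on either side of the cut. Then $\mathrm{OPT}\ge\lfloor n/b\rfloor$.

A type of level $\ell\le k$ specifies a set $\mathcal T$ of $b/4$ agents of the block, all on the side opposite the owner. For an action $a$ of this type and every other agent $j$ of the block, put
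$$c_a(j)=\tfrac{4(b-1)}b\mathbf 1[j\in\mathcal T]-1 .$$
These numbers lie in $[-1,3]$ and sum to zero. Level $k+1$ has one decoy type, and level $k+2$ is planted. For actions $a,a'$ with owners $j\ne j'$ and levels $\ell\le\ell'$, set
$$w(a,a')=\begin{cases}\lambda^\ell c_a(j')&\ell\le k,\ \ell<\ell',\\ \lambda^\ell(c_a(j')+c_{a'}(j)+1)&\ell=\ell'\le k,\\0&\ell>k.\end{cases}$$
These weights meet the requirements of D.1. We may take $Q=2n^4$, which gives $\log m=O(k(b+\log n))$.

All agents of a block share a current level $\ell$, initially $1$. Let $\mathcal C$ be the set of its agents that own a level-$\ell$ action which has crossed the cut. When $\ell\le k$ and $|\mathcal C|$ reaches $b/4$, raise $\ell$ by one and empty $\mathcal C$. Conceal all types of level at least $\ell$, except those of level $\ell\le k$ with $\mathcal T\cap\mathcal C\ne\varnothing$.

Suppose agent $j$ has received $a'$ from another owner $j'$, and let $a$ be an action of $j$ with concealed type. If $a$ has the higher level, $w(a,a')$ depends only on $a'$ and $j$. If both have level $\ell\le k$, then $j'$ is on the side of $j$ or in $\mathcal C$. Hence $c_a(j')=-1$, and the weight is again $\lambda^\ell c_{a'}(j)$. If $a'$ has level $k+1$, the weight is zero. Lemma 7 applies.

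Consider a transversal of decoys in one block, with a fraction $p_\ell$ at level $\ell$. Since $c_a$ sums to zero and is at most $3$,
$$\psi\ge\sum_{\ell\le k}\lambda^\ell\Big(\frac{p_\ell^2}2-3p_\ell\sum_{\ell'<\ell}p_{\ell'}\Big)-\frac1{2b}.$$
Put $z_\ell=\lambda^{\ell/2}p_\ell$ for $1\le\ell\le k$. The cross terms total
$$3\sum_{s\ge1}13^{-s}\sum_{\ell>s} z_\ell z_{\ell-s}\le\|z\|^2/4 .$$
Thus $\psi\ge\|z\|^2/4-1/(2b)$. If no action has level above $k$, then $\|z\|^2\ge\lambda^k/k$.

At most $2\chi BT\le kn/16$ actions cross the cut, and a block needs $kb/4$ crossings to reach level $k+1$. So at least half of the blocks end at level $k$ or below. By (9) and Lemma 7, the expected ratio is at most
$$1-\frac1e+\frac6b-\frac{\eta\lambda^k}{32k}.$$
Since $\lambda^k\ge b^{-1/2}$, this is below $1-1/e-\epsilon$ for small $\epsilon$. This contradiction proves $T>kn/(32\chi B)$. ∎
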